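# A Short Proof of a Corrected Oracle Property for Bicluster M-Estimation in Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cui and Li state that the oracle M-estimator in a panel regression with latent blocks is, with probability tending to one, a local minimizer of an objective with concave fusion penalties along rows and columns. We show that their tuning condition, which involves the size of the smallest block, is insufficient even for Gaussian least squares. We then give a short, self-contained proof of the theorem with block size replaced by the Cheeger constant of the blocks. We assume a bounded, well-conditioned design, slowly growing dimension, a centered sub-Gaussian score with positive curvature, separated blocks, and tuning parameters smaller than the separation. The proof combines a subgradient inequality with a cut inequality and covers nonsmooth losses. It yields the published rate when all pairs of observations are penalized. For connected blocks built from boundedly many large rectangles, under the original eigenvalue bounds, it suffices to replace block size by its square root. That rate is optimal in order for Gaussian least squares in balanced panels with equal tuning parameters.

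**Keywords:** panel data; block structure; M-estimation; oracle property; Cheeger constant

**MSC:** 62J07

## 1. Introduction

Regression coefficients in a panel may differ between individuals and change over time. Fusion penalties estimate such patterns by pulling pairs of coefficients together. Their usual justification is the oracle property: the estimator computed from the true partition is a local minimizer of the penalized objective.

Ma and Huang [2] prove this property for concave penalties on all pairs. They compare a nearby coefficient vector with its groupwise average, and then compare the average with the oracle. Wang et al. [3] and Fang et al. [4] study double fusion penalties, and Yoshida et al. [5] use a similar comparison for a weighted fused Lasso on a graph. Cui and Li [1] treat general blocks and convex losses. The proof of their main result, Theorem 3, follows the two-step comparison, with consistency taken from He and Shao [6] and penalty bounds from [3,4].

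However, that theorem cannot be proved at its stated strength, because it is false. Inequality (A25) of [1] uses differences between cells in different rows and different columns, and the objective does not penalize these pairs. Corollary 2 below shows that the failure occurs for every block structure allowed by the design assumption.

In this paper, we correct the tuning condition and prove the resulting theorem directly. The scores at the oracle sum to zero on each block, and a cut inequality shows that the penalty dominates every perturbation of the loss that they can produce. No reduced objective, nested neighborhoods or Taylor expansion of the objective is needed. We also prove the required consistency, so no result of [1] is used. The proof of the main result, Theorem 2, occupies Appendices A.1 and A.2. The other results examine how far its tuning condition can be weakened.

The ingredients are known. Fan et al. [7] establish oracle properties by checking the score at the oracle. Sharpnack et al. [8] study exact recovery for graph fusion, and Jung [9] relates the network Lasso to flows. Our cut inequality is the classical $\ell_1$ form of Cheeger's inequality [10], whose complete-graph case appears in Li and Li [11]. The localization by convexity follows Hjort and Pollard [12], and Lemma A3 adapts the path counting of Jerrum and Sinclair [13].

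## 2. Materials and Methods

### 2.1. Model Setting

Let $n=NT$, and call $v=(i,t)$, $1\le i\le N$, $1\le t\le T$, a cell. The cells are partitioned into blocks $\mathscr B_1,\dots,\mathscr B_L$, and

$$y_v=z_v^\top\alpha_l^0+\epsilon_v,\qquad v\in\mathscr B_l .$$

The vectors $z_v\in\mathbb R^P$ are deterministic with first coordinate 1. The errors are independent copies of $\epsilon$. The loss $\rho:\mathbb R\to\mathbb R$ is convex with a unique minimum at 0, and $\phi(r)$ denotes a fixed choice of subgradient at $r$.

Limits are taken as $n\to\infty$. The loss, the error distribution and the constants in the assumptions stay fixed.

### 2.2. Penalized Estimator

Given a graph $E$ on the cells, consider

$$Q(\beta)=\sum_v\rho(y_v-z_v^\top\beta_v)+\sum_{\{u,v\}\in E}P_{uv}(\|\beta_u-\beta_v\|),$$

where each $P_{uv}$ is one of two penalties $P_\lambda$, $P_\gamma$. The objective of [1] uses the *row–column graph*: two cells in the same period are joined with penalty $P_\lambda$, and two cells of the same individual with penalty $P_\gamma$.

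An *oracle estimator* is any $\tilde\beta$ with $\tilde\beta_v=\tilde\alpha_l$ on $\mathscr B_l$, where $\tilde\alpha_l$ minimizes $\sum_{v\in\mathscr B_l}\rho(y_v-z_v^\top\alpha)$.

Let $e(S,S')$ count the edges between disjoint sets $S,S'$. The Cheeger constants are

$$\kappa(B)=\min_{S\subset B,\ 0<|S|\le|B|/2}\frac{e(S,B\setminus S)}{|S|},\qquad \kappa=\min_l\kappa(\mathscr B_l).$$

Thus $\kappa(B)>0$ exactly when $B$ is connected, and $\kappa(B)\ge|B|/2$ when $B$ is a clique.

### 2.3. Asymptotic Properties

Put $\Sigma_l=\sum_{v\in\mathscr B_l}z_vz_v^\top$. We keep the numbering of the assumptions in [1], whose (A4) is not needed.

**(A1).** $|z_{v,p}|\le M$ for all $v,p$, and $\lambda_{\min}(\Sigma_l)\ge C_1n/L$ for all $l$, with $C_1>0$.

**(A2).** $LP=O(n^{c_1})$ for some $0<c_1<1/3$.

**(A3).** $\mathrm E\phi(\epsilon+s)=c_0s+o(s)$ as $s\to0$, with $c_0>0$.

**(A6).** For some $c_3,c_4>0$, we have $\mathbb P(|\phi(\epsilon+s)|>x)\le2e^{-c_4x^2}$ whenever $|s|\le c_3$ and $x>0$.

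**Remark 1.** *In [1], the eigenvalue bounds are printed for an $n\times nP$ matrix, for which they cannot hold. We read them as bounds for the oracle design, as Theorem 2 of [1] requires:*

$$C_1n\le\lambda_{\min}(\Sigma_l)\le\lambda_{\max}(\Sigma_l)\le C_2n. \tag{1}$$

*Our (A1) asks for less and allows $L$ to grow. The constant in (A3) is that of [1]: $\mathrm E\phi'(\epsilon)$ for smooth scores, and $-\int\phi f'$ for scores with jumps, where $f$ is the error density. We make explicit the centering $\mathrm E\phi(\epsilon)=0$, which the consistency theorem of [1] also requires.*

We begin with the oracle and its scores.

**Theorem 1.** *Assume (A1)–(A3) and (A6). There is a constant $C$ such that, with probability tending to one, oracle estimators exist and each satisfies*

$$\max_l\|\tilde\alpha_l-\alpha_l^0\|\le C\sqrt{LP\log n/n}.$$

*On the same event, there are $\psi_v\in\partial\rho(y_v-z_v^\top\tilde\beta_v)$ such that $g_v=\psi_vz_v$ satisfies*

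$$\sum_{v\in\mathscr B_l}g_v=0\ \text{ for all } l,\qquad \max_v\|g_v\|\le G:=M\sqrt{2P\log n/c_4}.$$

The penalized problem needs two more assumptions.

**(A5).** $b:=\min_{l\ne l'}\|\alpha_l^0-\alpha_{l'}^0\|\ge M_2n^{-(1-c_2)/2}$ for some $M_2>0$ and $c_2\in(c_1,1]$.

**(A7).** $P_\lambda$ is nondecreasing and concave on $[0,\infty)$, with $P_\lambda(0)=0$ and $P_\lambda'(0+)=\lambda$, and is constant on $[a\lambda,\infty)$. The same holds for $P_\gamma$ with $\gamma,a'$.

Write $\tau=\min(\lambda,\gamma)$, and let $|\mathscr B_{\min}|$ be the smallest block size. Theorem 3 of [1] asserts local minimality of the oracle for the row–column graph under

$$\max(\lambda,\gamma)=o\big(n^{-(1-c_2)/2}\big), \tag{2}$$

$$\sqrt{P\log n}\,\big/\,(\tau|\mathscr B_{\min}|)\to0. \tag{3}$$

**Remark 2.** *Assumption (A7) holds for SCAD and MCP. The word "convex" in the corresponding assumption of [1] must be read as "concave". We understand the oracle property in the local sense used in the wording and proof of that theorem.*

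Our main result replaces $|\mathscr B_{\min}|$ in (3) by $\kappa$.

**Theorem 2.** *Let $E$ be any graph. Assume (A1)–(A3), (A5)–(A7), (2), and*

$$\tau\kappa\ge 6M\sqrt{P\log n/c_4}. \tag{4}$$

*With probability tending to one, every oracle estimator is a local minimizer of $Q$, and its $L$ block coefficients are distinct. On this event the local minimum is strict if the oracle is unique.*

**Corollary 1.** *If all pairs of cells are penalized, Theorem 2 holds with the published condition (3) in place of (4).*

For the row–column graph, (4) can be relaxed when the blocks are regular. This matters when $N$ and $T$ have different orders.

**(A8).** For a fixed $\eta>0$, the individuals are partitioned into sets $I$ of size at least $\eta N$, and the periods into sets $J$ of size at least $\eta T$. Every block is a union of *tiles* $I\times J$ and is connected in the row–column graph. Moreover, $\lambda_{\max}(\Sigma_l)\le C_2n$ for all $l$.

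**Theorem 3.** *For the row–column graph, assume (A1)–(A3), (A5)–(A8) and (2). There is a constant $C_*$ such that the conclusions of Theorem 2 hold whenever*

$$\tau\sqrt{|\mathscr B_{\min}|}\ge C_*\sqrt{P\log n}. \tag{5}$$

Under (A8) we have $|\mathscr B_{\min}|\ge\eta^2n$. Since $c_1<c_2$, conditions (2) and (5) can therefore be met together for every ratio $N/T$.

Finally, we show that a correction is unavoidable.

**Theorem 4.** *For the row–column graph, let $\rho(r)=r^2/2$ and $\epsilon\sim N(0,1)$. Assume (A1), (A2) and (A7). If*

$$\lambda N+\gamma T\le\sqrt{C_1P\log n/2},$$

*then, with probability tending to one, the oracle is not a local minimizer of $Q$.*

In particular, if $N\asymp T$ and $\lambda=\gamma$, the order of (5) cannot be improved in this model.

**Corollary 2.** *For the graph, loss and errors of Theorem 4, assume (A1), (A2), (A7) and (1), and let $m=\min(N,T)\to\infty$. Whatever the block structure, the choice*

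$$\lambda=\gamma=\sqrt{mP\log n}\,/\,n$$

*satisfies (2) and (3). Yet the probability that the oracle is a local minimizer, or a global one, tends to zero.*

## 3. Examples

In both examples, $N=T$ is a multiple of four, $z_{it}=(1,(-1)^i)^\top$, and the graph, loss and errors are those of Theorem 4. There are two blocks, with coefficients $(0,0)^\top$ and $(1,0)^\top$. In each case $\Sigma_l=(n/2)I_2$ and $b=1$, and the regularity assumptions of [1] hold as read in Remarks 1 and 2.

**Example 1.** *Let the blocks be the first and second halves of the time range. The choice $\lambda=\gamma=N^{-3/2}$ satisfies (2) and (3). Since $\lambda N+\gamma T\to0$, Theorem 4 contradicts Theorem 3 of [1]. The choice $\lambda=\gamma=(\log n)/N$ gives the oracle property, by our Theorem 3 with $c_2=1$.*

**Example 2.** *Divide the panel into four equal quadrants, and let each block consist of two opposite quadrants, so that $\kappa=0$. Every edge leaving a quadrant enters the other block. Under (2), with probability tending to one, a small shift of the intercept on one quadrant therefore leaves the penalty unchanged. The sum of the oracle residuals on that quadrant is a nondegenerate Gaussian variable, so a shift of the appropriate sign lowers the loss almost surely. Hence connectedness cannot be dropped from (A8).*

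## 4. Discussion

Local minimality of the oracle depends on the penalized pairs inside each block. When every pair is penalized, their strength is measured by block size, and the rate in [1] is correct. With penalties along rows and columns only, a cell has fewer than $N+T$ neighbors, and larger tuning parameters are necessary.

We do not claim that (4) is necessary for arbitrary blocks. Our positive results concern local minimality only. They do not show that the oracle is the global minimizer or that a given algorithm finds it.

## Appendix A

### Appendix A.1. Proof of Theorem 1

Write $\|\delta\|_l^2=\delta^\top\Sigma_l\delta$. For $A\subset\mathscr B_l$, put

$$F_A(\delta)=\sum_{v\in A}\big[\rho(\epsilon_v-z_v^\top\delta)-\rho(\epsilon_v)\big],\qquad q_A(\delta)=\frac{c_0}{2}\sum_{v\in A}(z_v^\top\delta)^2 .$$

Let $W_v=\max_\pm|\phi(\epsilon_v\pm c_3)|$. By convexity, $W_v$ bounds every subgradient of $\rho$ on $(\epsilon_v-c_3,\epsilon_v+c_3)$. By (A6), $\mathbb P(W_v>x)\le4e^{-c_4x^2}$, so

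$$\max_vW_v\le\sqrt{2\log n/c_4} \tag{6}$$

with probability at least $1-4/n$.

**Lemma A1.** *Under the assumptions of Theorem 1, let $\mathcal A$ be a deterministic family of at most $2n$ sets, each contained in a block. Put $R^2=KP\log n$, with $K$ a sufficiently large constant. With probability tending to one,*

$$|F_A(\delta)-q_A(\delta)|\le c_0R^2/4\quad\text{whenever } A\in\mathcal A,\ A\subset\mathscr B_l,\ \|\delta\|_l\le2R. \tag{7}$$

**Proof.** By (A1) and (A2), uniformly for $\|\delta\|_l\le2R$,

$$\|\delta\|\le2R\sqrt{L/(C_1n)},\qquad \max_v|z_v^\top\delta|\le M\sqrt P\,\|\delta\|=o(1). \tag{8}$$

By (A3),

$$\mathrm E[\rho(\epsilon-s)-\rho(\epsilon)]=-\int_0^s\mathrm E\phi(\epsilon-u)\,du=c_0s^2/2+o(s^2).$$

Hence $\mathrm EF_A(\delta)=q_A(\delta)+o(R^2)$ uniformly.

For large $n$, the summands of $F_A(\delta)$ are bounded by $W_v|z_v^\top\delta|$. Their squared sub-Gaussian norms $\sigma_v^2$ therefore sum to at most a constant times $R^2$. Hoeffding's inequality [14, Section 2.6] says that a sum of independent sub-Gaussian variables deviates from its mean by more than $x$ with probability at most $2\exp(-c'x^2/\sum\sigma_v^2)$, with $c'>0$ absolute. Thus

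$$\mathbb P\big(|F_A(\delta)-\mathrm EF_A(\delta)|>c_0R^2/8\big)\le2e^{-cR^2},$$

where $c>0$ does not depend on $K$.

By volume comparison, the ball $\|\delta\|_l\le2R$ has an $(R/n)$-net of at most $(5n)^P$ points. A union bound over $\mathcal A$ and the nets gives failure probability at most $4n(5n)^Pn^{-cKP}$, which tends to zero if $cK\ge4$.

Moving $\delta$ to its nearest net point changes $F_A$ by at most $\max_vW_v\cdot R/\sqrt n$, by Cauchy–Schwarz, and changes $q_A$ by at most $2c_0R^2/n$. On (6), both changes are $o(R^2)$. ∎

Apply the lemma with $\mathcal A$ containing the blocks, and work on (6) and (7). On the sphere $\|\delta\|_l=R$ we have

$$F_{\mathscr B_l}(\delta)\ge c_0R^2/4>0=F_{\mathscr B_l}(0).$$

By convexity, minimizers exist and every minimizer $\tilde\delta_l=\tilde\alpha_l-\alpha_l^0$ has $\|\tilde\delta_l\|_l<R$. The stated rate follows from (8).

The subdifferential of a sum of finite convex functions is the sum of their subdifferentials, and the chain rule holds for affine maps [15, Theorems 23.8 and 23.9]. So $0\in\partial F_{\mathscr B_l}(\tilde\delta_l)$ gives $\psi_v\in\partial\rho(\epsilon_v-z_v^\top\tilde\delta_l)$ with $\sum_{v\in\mathscr B_l}\psi_vz_v=0$. By (8), $|\psi_v|\le W_v$ for large $n$, and (6) gives $\|g_v\|\le G$. ∎

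### Appendix A.2. Proof of Theorem 2 and Corollary 1

For vectors $h_v\in\mathbb R^P$, let $D_B(h)$ be the sum of $\|h_u-h_v\|$ over the edges inside $B$.

**Lemma A2.** *If $\kappa(B)>0$, $\sum_{v\in B}w_v=0$ and $\|w_v\|\le\Gamma$, then*

$$\sum_{v\in B}w_v^\top h_v\le\frac{2\Gamma}{\kappa(B)}D_B(h).$$

**Proof.** Subtracting the mean $\bar h$ over $B$ does not change the left side, so it suffices to prove

$$\kappa(B)\sum_{v\in B}\|h_v-\bar h\|\le2D_B(h). \tag{9}$$

If $h$ is the indicator of $S\subset B$, the sum is $2|S||B\setminus S|/|B|\le2\min(|S|,|B\setminus S|)$, and (9) follows from the definition of $\kappa(B)$.

A real-valued $h$ is a constant plus a positive combination of the indicators of its nested upper level sets. The left side of (9) is subadditive over this decomposition and the right side is additive, so (9) holds for real $h$.

For vector-valued $h$, apply the real case to $\theta^\top h_v$ with $\theta\sim N(0,I_P)$, and use $\mathrm E|\theta^\top x|=\sqrt{2/\pi}\,\|x\|$. ∎

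Fix data in the event of Theorem 1, and fix an oracle estimator. By (A2) and (A5), the estimation error is $o(b)$. By (2), for large $n$,

$$\|\tilde\alpha_l-\tilde\alpha_{l'}\|\ge b/2>\max(a\lambda,a'\gamma),\qquad l\ne l'.$$

Consequently, for all sufficiently small $h$, passing from $\tilde\beta$ to $\tilde\beta+h$ leaves every penalty between blocks unchanged. Each penalty inside a block rises from zero to at least $(\tau/2)\|h_u-h_v\|$, by (A7). By convexity, the loss changes by at least $-\sum_vg_v^\top h_v$.

With $D(h)=\sum_lD_{\mathscr B_l}(h)$, Lemma A2 now gives

$$Q(\tilde\beta+h)-Q(\tilde\beta)\ \ge\ \frac\tau2D(h)-\sum_vg_v^\top h_v\ \ge\ \Big(\frac\tau2-\frac{2G}{\kappa}\Big)D(h). \tag{10}$$

The last coefficient is positive by (4), since $6>4\sqrt2$. This proves local minimality.

If $Q(\tilde\beta+h)=Q(\tilde\beta)$, then $D(h)=0$, so $h$ is constant on each connected block. The penalty, and hence the loss, is then unchanged. Thus $\tilde\beta+h$ is also an oracle estimator, which proves the claim about strictness.

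For the complete graph, $\kappa\ge|\mathscr B_{\min}|/2$, so (3) implies (4) for large $n$. This proves Corollary 1. ∎

### Appendix A.3. Proof of Theorem 3

**Lemma A3.** *Under (A8), $\kappa\ge\eta^3m/16$, where $m=\min(N,T)$.*

**Proof.** Fix a block $B$ and $S\subset B$ with $0<|S|\le|B|/2$, and put $e=e(S,B\setminus S)$. Independently and uniformly, draw two individuals from each set $I$ and two periods from each set $J$, with replacement. Let $H$ consist of the cells of $B$ whose individual and period have both been drawn.

The set $H$ is connected. Indeed, it meets each tile of $B$ in a nonempty rectangle, these rectangles are adjacent when their tiles share $I$ or $J$, and $B$ is connected. A given edge involves three indices, so it lies in $H$ with probability at most $8/(\eta^3nm)$.

For tiles $A,A'\subset B$, possibly equal, the first draws give a uniform cell of $A$ and the second draws give an independent uniform cell of $A'$. If the former is in $S$ and the latter is not, then $H$ contains one of the $e$ cut edges. Hence

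$$\frac{|A\cap S|}{|A|}\cdot\frac{|A'\setminus S|}{|A'|}\le\frac{8e}{\eta^3nm}.$$

Multiplying by $|A||A'|$ and summing gives $|S||B\setminus S|\le8e|B|^2/(\eta^3nm)$. The lemma follows from $|B\setminus S|\ge|B|/2$ and $|B|\le n$. ∎

By symmetry, assume $N\ge T$. Call each set $I\times\{t\}$ a *slice*. The slices partition the blocks into cliques of size at least $\eta N$. Include both slices and blocks in the family $\mathcal A$ of Appendix A.1.

For a slice $A\subset\mathscr B_l$, put $g_A=\sum_{v\in A}g_v$. Then $-g_A\in\partial F_A(\tilde\delta_l)$. If $g_A\ne0$, take $u=-Rg_A/\|g_A\|_l$. The upper eigenvalue bound and (7) give

$$\frac{R\|g_A\|}{\sqrt{C_2n}}\le-g_A^\top u\le F_A(\tilde\delta_l+u)-F_A(\tilde\delta_l)\le3c_0R^2 .$$

Set $\bar g_v=g_A/|A|$ for $v\in A$. The vectors $g_v-\bar g_v$ sum to zero on each slice and have norm at most $2G$. The vectors $\bar g_v$ sum to zero on each block and have norm at most $3c_0R\sqrt{C_2n}/(\eta N)$.

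Apply Lemma A2 to the former on slices and to the latter on blocks. With Lemma A3, this yields

$$\sum_vg_v^\top h_v\le\left(\frac{8G}{\eta N}+\frac{96c_0R\sqrt{C_2n}}{\eta^4NT}\right)D(h)\le C'\sqrt{\frac{P\log n}{n}}\,D(h)$$

for a constant $C'$, since $N\ge\sqrt n$. Substitute this bound in the middle expression of (10). As $|\mathscr B_{\min}|\le n$, condition (5) with $C_*=3C'$ makes the resulting coefficient of $D(h)$ positive. The rest of Appendix A.2 applies unchanged. ∎

### Appendix A.4. Proof of Theorem 4 and Corollary 2

By (A1), $\sum_v\|z_v\|^2=\sum_l\operatorname{tr}\Sigma_l\ge C_1nP$, while $\|z_v\|^2\le M^2P$. Hence at least $C_1n/(2M^2)$ cells satisfy $\|z_v\|^2\ge C_1P/2$. With probability tending to one, the Gaussian error at one of these cells exceeds $1.2\sqrt{\log n}$, since $1.2<\sqrt2$.

Assumptions (A3) and (A6) hold in this model. By Theorem 1 and (A2), with probability tending to one the oracle residuals $r_v$ differ from $\epsilon_v$ by $o(1)$, uniformly in $v$. Some cell therefore satisfies

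$$r_v\|z_v\|>\sqrt{C_1P\log n/2}\ge\lambda N+\gamma T .$$

Move its coefficient alone, by $sz_v/\|z_v\|$ with $s>0$. By (A7), $P_\lambda$ and $P_\gamma$ have Lipschitz constants $\lambda$ and $\gamma$. Thus $Q$ changes by at most

$$s\big(\lambda N+\gamma T-r_v\|z_v\|\big)+s^2\|z_v\|^2/2,$$

which is negative for all small $s$. This proves Theorem 4.

For Corollary 2, the intercept entry of $\Sigma_l$ is $|\mathscr B_l|$, so (1) gives $|\mathscr B_{\min}|\ge C_1n$. The ratio in (3) is then at most $1/(C_1\sqrt m)\to0$. Since $m\le\sqrt n$ and $P=O(n^{1/3})$, we have $\lambda=o(n^{-1/2})$, which gives (2). Finally, $N+T\le2n/m$ implies

$$\lambda N+\gamma T\le2\sqrt{P\log n/m},$$

so Theorem 4 applies for large $n$. ∎
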